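# Worst-Case Oracle Cost of Relaxing a Projected Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected prior is the law of a proximal mapping applied to a random vector. The gap-shrinkage prior of Duan, Cho and Yin replaces the mapping by a density that needs only one evaluation of the penalty and one of its Fenchel conjugate. We ask whether any density of comparable cost can reproduce the projected prior. We allow arbitrary auxiliary variables and any nonnegative unnormalized density computed from $Q$ first-order calls to the penalty and its conjugate, provided its normalizing constant is bounded over the penalties considered. For a standard Gaussian base prior in dimension $p$, and $Q$ up to a small multiple of $p$, every such relaxation fails for some smooth convex penalty. The relaxed and projected priors are then nearly mutually singular, at Wasserstein distance of order at least $p^{1/2}Q^{-9/2}$. The hard penalties have uniformly Lipschitz Hessians, and for such penalties $p+1$ calls suffice. The worst-case cost is therefore of order $p$, within a logarithmic factor of the cost of computing the projection itself. We also prove a bound of order $\min(p,L^{1/2})$ for $L$-smooth penalties when one coordinate of the base prior is sufficiently diffuse. A linear bound holds for the joint law of a generalized lasso parameter and a hyperparameter that selects among sufficiently many contrast matrices.

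*Keywords:* Auxiliary variables; Duality gap; Normalizing constant; Oracle complexity; Proximal mapping.

## 1 Introduction

Bayesian models with sparsity, smoothness or shape restrictions are often built by transformation. One draws an unrestricted vector $\beta$ from a base prior and maps it to a structured parameter $\theta=T(\beta)$, where $T$ is a projection or the proximal mapping of a convex penalty (Lin and Dunson, 2014; Xu and Duan, 2023; Xu et al., 2024). The resulting projected prior is easy to interpret, but a Markov chain must solve an optimization problem whenever it moves $\beta$.

Duan et al. (2026) proposed a way around this inner problem. Their gap-shrinkage prior treats a primal and a dual variable as parameters and penalizes their duality gap. The gap is cheap to evaluate, and a small gap certifies that $\theta$ is close to $T(\beta)$. To reproduce the projected prior in this way, one also needs $\beta$ to keep its law. This can fail, because the volume of the set of approximate certificates varies with $\beta$. Their comparison of the relaxed and exact posteriors, Theorem 4.3, assumes that the corresponding integral is asymptotically constant. One may hope to remove the distortion with a better kernel, more auxiliary variables, or a few corrective gradient steps.

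We show that no such repair works for all convex penalties, if the penalty is accessed through a first-order oracle and the normalizing constant stays bounded. Two calls certify a projection, but a density that reproduces the law of the projection needs a number of calls proportional to the dimension. The bound applies to a single evaluation of the unnormalized density, even if sampling from that density is free. Its order in the dimension is attained.

The closest earlier results concern algorithms that must find a solution or draw a sample. They include the bounds of Nemirovski and Yudin (1983) for convex optimization, of Braverman et al. (2020) and Dereziński et al. (2026) for linear systems, and the bound of Chewi et al. (2023) for Gaussian sampling, which has order $\min(p,L^{1/2})$ up to logarithmic factors at condition number $L$. These results do not apply to relaxations, because a density can guess a solution and give weight only to correct guesses. In fact, the gap-shrinkage prior handles every positive definite quadratic penalty with two calls (Example 2.1). Our bounds cover this stronger model, which contains ordinary randomized algorithms as the case of constant weight.

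From Braverman et al. (2020) we take the idea of studying the least singular value of the unexplored part of a random matrix. From Dereziński et al. (2026) we take the use of a hidden Haar matrix. Nonnegative combinations of short query procedures are known in Boolean complexity as conical juntas (Göös et al., 2016), and auxiliary variables are used to cancel determinants in lattice field theory (Lüscher, 1994). Our argument adds two ingredients. The first is an obstruction that survives arbitrary reweighting. The second is a convex penalty that holds many independent matrices, yet involves only one of them in each primal or dual call.

## 2 Method

### 2.1 Projected prior and gap shrinkage

Let $g$ be a closed proper convex function on $\mathbb R^p$ with conjugate $g^*$, and let $\pi_0$ be a base prior density. Write
$$
T(\beta)=\arg\min_z\Big\{\tfrac12\|z-\beta\|^2+g(z)\Big\},
$$
and let $\Pi_g^{\rm ex}$ be the law of $T(\beta)$ for $\beta\sim\pi_0$. The gap-shrinkage prior has unnormalized density
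$$
\exp\{-\alpha G(\theta,u)\}\,\pi_0(\theta+u),\qquad G(\theta,u)=g(\theta)+g^*(u)-u^\top\theta. \tag{1}
$$
With $\beta=\theta+u$, Theorem 2.5 of Duan et al. (2026) states that $\|\theta-T(\beta)\|^2\le 2G(\theta,u)$. Hence the integral of (1) is at most $(2\pi/\alpha)^{p/2}$ for every $g$.

**Example 2.1.** Let $g(z)=z^\top Hz/2$ with $H$ positive definite. Then
$$
G(\theta,\beta-\theta)=\tfrac12\{\theta-T(\beta)\}^\top(I+H)H^{-1}(I+H)\{\theta-T(\beta)\}.
$$
Under (1), $\beta$ has exactly the law $\pi_0$. Given $\beta$, $\theta$ is Gaussian with mean $T(\beta)$ and covariance at most $I/(4\alpha)$. The relaxation is thus arbitrarily accurate for large $\alpha$, however hard it is to solve the linear system defining $T$.

### 2.2 Relaxations with a limited number of calls

A *call* at a point $z$ returns the value and the least-norm subgradient of either $g$ or $g^*$ at $z$. If there is no subgradient, it returns only the value.

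A *$Q$-call relaxation* consists of a $\sigma$-finite measure space $(\Xi,\nu)$ and a measurable procedure, neither depending on $g$. Given $\xi\in\Xi$, the procedure makes at most $Q$ adaptively chosen calls. It returns a weight $w_g(\xi)\in[0,\infty)$ and a parameter value $\theta_g(\xi)\in\mathbb R^p$. The relaxed prior is
$$
\Pi_g^{\rm rel}(S)=\frac1{Z_g}\int 1\{\theta_g(\xi)\in S\}\,w_g(\xi)\,\nu(d\xi),\qquad Z_g=\int w_g\,d\nu .
$$
The relaxation is *proper* on a family $\mathcal G$ if $Z_g>0$ for all $g\in\mathcal G$ and $\sup_{g\in\mathcal G}Z_g<\infty$. The size of this supremum plays no role, and $Z_g$ need not be computable.

There is no limit on the dimension of $\xi$ or on the computation between calls. The prior (1) is a two-call relaxation with $\xi=(\theta,u)$. The definition also covers any other kernel of the gap, a hyperprior on $\alpha$, a modified base prior, unrolled gradient steps, and nonnegative randomized estimates of a Jacobian built from finite differences.

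Two laws on $\mathbb R^p$ are *$(\epsilon,\delta)$-separated* if every coupling $(\theta,\theta')$ satisfies
$$
\mathrm{pr}(\|\theta-\theta'\|\le\epsilon)\le\delta .
$$
Their total variation distance is then at least $1-\delta$, and their Wasserstein distance of order one is at least $(1-\delta)\epsilon$.

We write $\mathcal G_L$ for the twice continuously differentiable convex functions that are minimized at the origin and satisfy $\nabla^2g\preceq LI$.

## 3 Theory on the number of oracle calls

### 3.1 Dependence on dimension

We first take a standard Gaussian base prior.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $\pi_0=\mathrm N(0,I_p)$, $1\le Q\le cp$ and $L=CQ^{10}$. There is a family $\mathcal G\subset\mathcal G_L$ with uniformly Lipschitz Hessians such that, for every $Q$-call relaxation proper on $\mathcal G$, some $g\in\mathcal G$ makes $\Pi_g^{\rm ex}$ and $\Pi_g^{\rm rel}$*
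$$
(c\,p^{1/2}Q^{-9/2},\ \delta)\text{-separated}.
$$

The conjugates of these penalties are finite near the origin, so (1) is proper on $\mathcal G$. Taking $Q=2$ shows that, for large $p$ and every $\alpha$, the gap-shrinkage prior has error of order $p^{1/2}$ for some penalty whose smoothness constant does not grow with $p$. This is the scale of the base prior itself. The same conclusion holds for every proper modification of (1) that uses a bounded number of calls.

### 3.2 Dependence on smoothness

If one coordinate of the base prior is diffuse, the error stays above a fixed level as $Q$ grows, and the dependence on $L$ becomes sharp up to a logarithm.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $\pi_0=\mathrm N\{0,\mathrm{diag}(\tau^2,1,\ldots,1)\}$ and*
$$
1\le Q\le c\min(p,L^{1/2},\tau^{1/2}).
$$
*There is a family $\mathcal G\subset\mathcal G_L$ with uniformly Lipschitz Hessians such that, for every $Q$-call relaxation proper on $\mathcal G$, some $g\in\mathcal G$ makes $\Pi_g^{\rm ex}$ and $\Pi_g^{\rm rel}$ $(1,\delta)$-separated.*

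**Remark 3.3.** Both theorems extend to posteriors under a known likelihood with $0<\sup\mathcal L\le\gamma\inf\mathcal L<\infty$, with $\gamma\delta$ in place of $\delta$. The procedure may then depend on the data. Indeed, dividing its weight by $\mathcal L\{\theta_g(\xi)\}$ gives a relaxation of the prior. Each posterior is at most $\gamma$ times its prior, so a coupling of the posteriors, divided by $\gamma$, extends to a coupling of the priors.

### 3.3 Generalized lasso with a hyperparameter

In their data analysis, Duan et al. (2026) use a penalty $\lambda\|D\theta\|_1$ whose contrast matrix depends on a hyperparameter. Their density is evaluated through products with $D$ and $D^\top$, so we now count such products.

Let $\kappa$ be uniform on $\{1,\ldots,K\}$ and independent of $\beta\sim\mathrm N(0,I_p)$. The exact prior is the law of $(\kappa,\theta)$, where $\theta$ is the proximal mapping of $\lambda\|D_\kappa\,\cdot\|_1$ at $\beta$. A call returns $D_iz$ or $D_i^\top v$, for an index and a vector chosen by the procedure. The procedure returns a weight and a pair $(\kappa',\theta')$.

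**Theorem 3.4.** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $1\le Q\le cp$, $K\ge CQ$ and $\lambda\ge CQ$. For some $d\le p$, let $\mathcal D$ be the set of $K$-tuples of $d\times p$ matrices of operator norm at most one. For every $Q$-call relaxation proper on $\mathcal D$, there is a tuple in $\mathcal D$ such that every coupling of the exact and relaxed priors satisfies*
$$
\mathrm{pr}\{\kappa=\kappa',\ \|\theta-\theta'\|\le c(p/Q)^{1/2}\}\le\delta .
$$

The linear order is sharp, since $p$ products reveal $D_\kappa$.

The three theorems come from one mechanism. A random $(n-r)\times n$ contraction typically has least singular value of order $r/n$. Removing its null space leaves a square matrix. We show that a square block selected after at most $n/4$ products has least singular value $O(1/n)$ with high probability, under any weighting based on those products. A density that returns the null space must therefore shift its mass toward poorly conditioned matrices. With a single matrix, this shift only changes $Z_g$, as in Example 2.1. When a hyperparameter or a coordinate of $\beta$ selects among many more than $Q$ matrices, the shift cannot be common to all of them, and it distorts the prior.

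## 4 Computation near the lower bounds

The following upper bounds use only standard tools.

**Theorem 4.1.** *Let $\pi_0=\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite, and let $L\ge1$ and $\epsilon,\delta\in(0,1)$.*

*(i) There is a relaxation with $\xi=\beta\sim\pi_0$, constant weight, and*
$$
O\Big[\min(p,L^{1/2})\log\{2+L\,\mathrm{tr}(\Sigma)/(\epsilon^2\delta)\}\Big]
$$
*calls, whose output is within $\epsilon$ of $T(\beta)$ with probability at least $1-\delta$ for every $g\in\mathcal G_L$.*

*(ii) For every family $\mathcal G\subset\mathcal G_L$ with uniformly Lipschitz Hessians, there is a proper $(p+1)$-call relaxation within total variation distance $\delta$ of $\Pi_g^{\rm ex}$ for all $g\in\mathcal G$.*

Part (ii) and Theorem 3.1 show that the worst-case number of calls over such families has order $p$. Part (i) is the nested optimization that a relaxation is meant to avoid. At the accuracy and smoothness of Theorem 3.1 with $Q$ of order $p$, it uses $O(p\log p)$ calls. In Theorem 3.2, with $\tau$ of order $L\le p^2$, it uses $O(L^{1/2}\log p)$ calls. In both regimes, a relaxation can save at most a logarithmic factor.

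## 5 Discussion

Our results separate certifying a projection from assigning it the correct probability. The first takes two calls, while the second can take order $p$. An accurate and cheap relaxation must therefore use special structure, such as the constant curvature in Example 2.1 or access to the penalty beyond the oracles considered here.

The bounds are worst-case statements about priors, and about posteriors with bounded likelihood ratio. They do not give lower bounds on contraction rates, and they do not contradict the large-sample theorems of Duan et al. (2026). We do not know the optimal exponent of $Q$ in Theorem 3.1. It also remains open whether Theorem 3.2 holds with $\tau=1$, and whether the logarithmic factor that Chewi et al. (2023) obtain for ordinary samplers is necessary for relaxations.

# Supplementary Material

## A Proofs

### A.1 Notation and Gaussian matrices

Throughout, $r$ is a large integer, and
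$$
n=64rQ,\qquad m=n-r .
$$
The symbol $o(1)$ denotes a quantity that tends to zero as $r\to\infty$, uniformly in all other parameters. At the end we fix $r$ as a function of $\delta$.

For matrices, $\|\cdot\|$ is the Frobenius norm, $B^+$ is the pseudoinverse, and $\sigma_k$ is the $k$th largest singular value. We write $P_E$ for the orthogonal projection onto $E$, and $E\ominus E_1$ for the orthogonal complement of $E_1$ in $E$.

We use three facts about a matrix $\Gamma$ with independent standard Gaussian entries.

**(F1)** If $\Gamma$ is $N\times k$ with $N\ge k$, each of the events $\sigma_{\min}(\Gamma)<\sqrt N-\sqrt k-t$ and $\|\Gamma\|_{\rm op}>\sqrt N+\sqrt k+t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** If $\Gamma$ is $n\times m$ with $m\ge2$ and $n-m=r\ge2$, then $E\|\Gamma^+\|^2=m/(r-1)$ and $E\|\Gamma^+\|_{\rm op}\le e\sqrt n/r$ (Halko et al., 2011, Proposition 10.2).

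**(F3)** If $\Gamma$ is $k\times k$, then $\mathrm{pr}\{\sigma_{\min}(\Gamma)>t/\sqrt k\}\le e^{-t^2/2}$.

To see (F3), append a Gaussian column, which can only increase the least eigenvalue of $W=\Gamma\Gamma^\top$. The new $W$ has density proportional to $e^{-\mathrm{tr}(W)/2}$ on the positive definite cone. Translating the cone gives $\mathrm{pr}(W\succ xI)=e^{-kx/2}$.

### A.2 Haar matrices under adaptive queries

Let $O$ be a Haar orthogonal matrix of order $16n$, and let $B$ be its upper left $m\times n$ corner. Then $\|B\|_{\rm op}\le1$. Call an $m\times n$ matrix *regular* if
$$
\sigma_m(B)\ge r^{3/4}/n,\qquad \|B^+\|\le n .
$$

**Lemma A.1.** *The corner $B$ is regular with probability $1-o(1)$.*

*Proof.* The transpose $B^\top$ has the law of $\Gamma_1(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a $16n\times m$ Gaussian matrix and $\Gamma_1$ consists of its first $n$ rows. The pseudoinverse of this matrix is $(\Gamma^\top\Gamma)^{1/2}\Gamma_1^+$. By (F1), $\|\Gamma\|_{\rm op}\le6\sqrt n$ except with probability $e^{-n/2}$. By (F2) and Markov's inequality, the two conditions then fail with total probability at most $e^{-n/2}+6er^{-1/4}+36/(r-1)$. ∎

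The next lemma is the form of the hidden Haar property that we need; compare Dereziński et al. (2026, Theorem 3.1).

**Lemma A.2.** *Let $(O_i)$ be countably many independent Haar matrices. Suppose a deterministic procedure makes a bounded number of adaptive queries of the form $O_ix$ or $O_i^\top y$. Given the record of queries and answers, the matrices are independent. If $O_i$ was queried $q$ times, it is uniform among the orthogonal matrices with prescribed values on a subspace of dimension at most $q$.*

*Proof.* We use induction on the number of queries. Suppose $O_i$ is known on $\mathcal V$, and its restriction from $\mathcal V^\perp$ to $(O_i\mathcal V)^\perp$ is a uniform isometry. The next query is fixed by the record. It amounts to asking for the image of one vector in the first space, or the preimage of one vector in the second.

Orthogonal transformations of that space which fix the vector preserve both the law of the isometry and the answer. They act transitively on the isometries consistent with the answer. The conditional law is therefore uniform again, and the other matrices are unaffected. ∎

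**Lemma A.3.** *Let $O$ be uniform among the orthogonal matrices of order $16n$ with prescribed values on a subspace $\mathcal V$ of dimension at most $n/4$. Let $E,E'$ be fixed subspaces of dimension $m$, and let $S=P_{E'}O|_E$. Then*
$$
\mathrm{pr}\{\sigma_{\min}(S)>t/n\}\le e^{-t^2/2}+e^{-n/2}\qquad(t>0).
$$

*Proof.* Put $E_1=E\cap\mathcal V^\perp$ and $E_2=E\ominus E_1$. Then $k=\dim E_1\ge n/2$ and $\dim E_2\le n/4$. Condition further on $O|_{E_2}$, so that $O$ is prescribed on $\mathcal V'=\mathcal V+E_2$. This subspace is orthogonal to $E_1$.

If $S$ is not injective on $E_2$, then $\sigma_{\min}(S)=0$. Otherwise $E_1'=E'\ominus SE_2$ has dimension $k$. For each $x_1\in E_1$ there is $x_2\in E_2$ with $S(x_1+x_2)=P_{E_1'}Ox_1$. Since $\|x_1+x_2\|\ge\|x_1\|$,
$$
\sigma_{\min}(S)\le\sigma_{\min}(P_{E_1'}O|_{E_1}).
$$

Conditionally, $O|_{E_1}$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ has $k$ independent standard Gaussian columns in $(O\mathcal V')^\perp$. That space has dimension at least $15n$. The right side above is thus at most
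$$
\sigma_{\min}(P_{E_1'}\Gamma)/\sigma_{\min}(\Gamma).
$$
The $k\times k$ matrix $P_{E_1'}\Gamma$ has the law of a contraction times a standard Gaussian matrix. By (F3), the numerator is at most $t/\sqrt k$ except with probability $e^{-t^2/2}$. By (F1), the denominator is at least $(\sqrt{15}-2)\sqrt n$ except with probability $e^{-n/2}$. Finally, $(\sqrt{15}-2)\sqrt{kn}\ge n$. ∎

### A.3 A bound for weighted procedures

For regular $B$, define
$$
\mathcal N(B)=\{X\in\mathbb R^{n\times4r}:BX=0,\ \sigma_r(X)\ge\sqrt r/2\}.
$$
For irregular $B$, let $\mathcal N(B)$ be empty, so that the distance to it is infinite.

Fix $M\ge1$, a countable index set, and probabilities $(q_i)$ on that set with $\max_iq_i\le1/(rQ)$. Let $\mathbf B=(B_{j,i})$, $j=1,\ldots,M$, range over arrays of $m\times n$ matrices of operator norm at most one. A *block product* is a product of some $B_{j,i}$ or $B_{j,i}^\top$ with a matrix having $4r$ columns.

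Consider a measurable procedure that, given $\xi\in\Xi$, adaptively computes at most $2Q$ block products for each $j$, involving at most $Q$ indices $i$ for that $j$. It returns a weight $w\ge0$ and pairs $(i_j,X_j)$, $j=1,\ldots,M$. Assume that $Z(\mathbf B)=\int w\,d\nu$ is positive and bounded, and put $\Pi_{\mathbf B}=w\nu/Z(\mathbf B)$.

**Proposition A.4.** *There is an array $\mathbf B$ for which*
$$
\Delta(\mathbf B):=\frac1M\sum_{j=1}^M\Big[\Pi_{\mathbf B}\big\{\mathrm{dist}(X_j,\mathcal N(B_{j,i_j}))\le3\big\}+\sum_iq_i\,1(B_{j,i}\text{ is irregular})\Big]=o(1).
$$

*Proof.* **1. Tilt the law of the instance.** Let the $B_{j,i}$ be corners of independent Haar matrices $\mathbf O=(O_{j,i})$ with joint law $\mathbb P$. Each block product can be answered by $4r$ queries as in Lemma A.2. Since $0<EZ(\mathbf B)<\infty$, we may define the probability measure
$$
\widetilde{\mathbb P}(d\xi,d\mathbf O)=\frac{w(\xi,\mathbf B)\,\nu(d\xi)\,\mathbb P(d\mathbf O)}{EZ(\mathbf B)} .
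$$
Under $\widetilde{\mathbb P}$, the law of $\xi$ given $\mathbf O$ is $\Pi_{\mathbf B}$.

For fixed $\xi$, the weight is a function of the record. By Tonelli's theorem, the law of $\mathbf O$ given $\xi$ and the record is therefore still the one in Lemma A.2. This remains true if further queries are appended. It suffices to show that $\Delta$ has expectation $o(1)$ under $\widetilde{\mathbb P}$. Fix $j$.

**2. Bound the second term.** Given $\xi$ and the record, all but at most $Q$ of the matrices $O_{j,i}$ are unqueried, and hence Haar. By Lemma A.1, the second term has expectation at most $Q\max_iq_i+o(1)=o(1)$.

**3. Sharpen the output.** Write $B=B_{j,i_j}$. Let $h$ be the polynomial of degree $Q$ defined by the Chebyshev identity
$$
h(\sin^2\varphi)=\frac{\sin\{(2Q+1)\varphi\}}{(2Q+1)\sin\varphi}.
$$
Then $h(0)=1$. For $0\le x\le1$, we have $|h(x^2)|\le1$ and $|xh(x^2)|\le1/(2Q)$.

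Append $2Q$ block products to compute $X'=h(B^\top B)X_j$. The matrix $O_{j,i_j}$ has now been queried at most $16rQ=n/4$ times. Let $\mathcal X\subset\mathbb R^n$ be spanned by $r$ leading left singular vectors of $X'$, chosen measurably. It is determined by $\xi$ and the extended record.

Suppose $\mathrm{dist}(X_j,\mathcal N(B))\le3$. Then $B$ is regular and $X_j=X_0+X_1$, with $X_0\in\mathcal N(B)$ and $\|X_1\|\le3$. Hence $X'=X_0+h(B^\top B)X_1$, and for large $r$,
$$
\sigma_r(X')\ge\frac{\sqrt r}2-3\ge\frac{\sqrt r}4,\qquad \|BX'\|_{\rm op}\le\frac3{2Q}=\frac{96r}n .
$$
Every unit vector in $\mathcal X$ equals $X'v$ for some $v$ with $\|v\|\le4/\sqrt r$. Therefore $\|B|_{\mathcal X}\|_{\rm op}\le384\sqrt r/n$.

**4. Bound the first term.** The restriction $S$ of $B$ to $\mathbb R^n\ominus\mathcal X$ is an $m\times m$ matrix. For a unit vector $y\in\mathbb R^m$,
$$
\|B^\top y\|\le\|B|_{\mathcal X}\|_{\rm op}+\|S^\top y\|.
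$$
On the event considered in Step 3, regularity of $B$ gives, for large $r$,
$$
\sigma_{\min}(S)\ge\frac{r^{3/4}-384\sqrt r}{n}>\frac{r^{3/4}}{2n}.
$$
By Lemma A.3, this inequality has conditional probability at most $\exp(-r^{3/2}/8)+e^{-n/2}=o(1)$, given $\xi$ and the extended record. Averaging over $j$ completes the proof. ∎

### A.4 A family of penalties

Fix the following smooth functions.

- The function $\phi:\mathbb R\to[0,1]$ has compact support in $(-1/2,1/2)$ and equals one on $[-1/2+1/r,\,1/2-1/r]$.
- The function $\chi_1:[0,\infty)\to[0,1]$ equals one on $[0,1]$ and zero on $[2,\infty)$.
- The even function $\psi_1$ equals $t^2/2$ on $[-1,1]$, satisfies $0\le\psi_1''\le1$, and has $\psi_1''=0$ outside $[-2,2]$.

For $a\ge1$, and a constant $C_1\ge1$ depending only on $r$ and chosen below, put
$$
A=1+a,\qquad\Lambda=2rnA,\qquad R=C_1n/a,\qquad\ell=C_1n/\sqrt a .
$$
Let $\chi(X)=X\chi_1(\|X\|/R)$ and $\psi(W)=A^{-2}\psi_1(A\|W\|)$. Then $0\preceq\nabla^2\psi\preceq I$ and $\|\nabla\psi\|\le2/A$. Also $\psi(W)=\|W\|^2/2$ when $\|W\|\le1/A$.

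Given $m\times n$ matrices $(B_i)_{i\in\mathbb Z}$ of operator norm at most one, define, for $s\in\mathbb R$, $X\in\mathbb R^{n\times4r}$ and $Y\in\mathbb R^{m\times4r}$,
$$
F(s,X)=\Lambda\sum_{i\in\mathbb Z}\phi(s/\ell-i)\,B_i\,\chi(X),
$$
$$
g_0(s,X,Y)=\frac{s^2}2+\frac a2\|X\|^2+\psi\{Y-F(s,X)\}. \tag{2}
$$
We call $[(i-1/2)\ell,(i+1/2)\ell)$ *cell* $i$. Its *core* is the set where $|s/\ell-i|\le1/2-1/r$.

**Lemma A.5.** *For a suitable $C_1$, we have $g_0\in\mathcal G_{C_2Q^2a^2}$, where $C_2$ depends only on $r$. The third derivatives of $g_0$ are bounded uniformly in $(B_i)$. Each call to $g_0$ or $g_0^*$ can be answered by two block products with a single $B_i$.*

*Proof.* **1. Convexity and smoothness.** For a direction $(\dot s,\dot X)$, put $\mu=|\dot s|/\ell+\|\dot X\|/R$. At most one term of $F$ is nonzero near any point. Its first two directional derivatives therefore satisfy
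$$
\|\dot F\|\le C_0\Lambda R\mu,\qquad\|\ddot F\|\le C_0\Lambda R\mu^2,
$$
with $C_0\ge1$ depending only on $r$. Since $\ell^2=aR^2$, we have $\mu^2\le2(\dot s^2+a\|\dot X\|^2)/\ell^2$. Also $R/\ell^2=1/(C_1n)$. With $C_1=16rC_0$, it follows that
$$
|\langle V,\ddot F\rangle|\le\tfrac12(\dot s^2+a\|\dot X\|^2)\qquad\text{whenever }\|V\|\le2/A. \tag{3}
$$
The second directional derivative of $g_0$ is
$$
\dot s^2+a\|\dot X\|^2-\langle\nabla\psi,\ddot F\rangle+\langle\dot Y-\dot F,\nabla^2\psi\,(\dot Y-\dot F)\rangle .
$$
By (3), it is nonnegative. Since $R\le\ell$, it is at most a constant depending on $r$ times $\Lambda^2(\dot s^2+\|\dot X\|^2+\|\dot Y\|^2)$. Moreover $g_0\ge0=g_0(0)$. The derivatives of $F$ and $\psi$ of orders one to three are bounded uniformly in $(B_i)$, which bounds the third derivatives of $g_0$.

**2. Primal calls.** Let $s$ lie in cell $i$. The product $B_i\chi(X)$ determines $g_0$ and $V=\nabla\psi(Y-F)$. The product $B_i^\top V$ then determines the gradient.

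**3. Dual calls.** Substituting $W=Y-F(s,X)$ in the definition of the conjugate gives
$$
g_0^*(b,U,V)=\psi^*(V)+\sup_{s,X}\Big\{bs+\langle U,X\rangle-\frac{s^2}2-\frac a2\|X\|^2+\langle V,F(s,X)\rangle\Big\}. \tag{4}
$$
If $\psi^*(V)=\infty$, no product is needed. Otherwise $\|V\|\le2/A$, and by (3) the expression in braces is strongly concave.

Let $b$ lie in cell $i$. Replace every matrix other than $B_i$ by zero. The modified expression is still strongly concave, and it is known once $B_i^\top V$ is known. Its maximizer $(s^*,X^*)$ has $s^*$ in cell $i$, because stationarity at a point outside that cell would give $s^*=b$. On cell $i$, the two expressions have the same value and gradient. Thus $(s^*,X^*)$ also maximizes the original expression.

This determines the value (4). The subdifferential is the set of maximizers in the definition of $g_0^*$, namely
$$
\{(s^*,X^*,F(s^*,X^*)+W):W\in\partial\psi^*(V)\}.
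$$
It is determined by one more product, $B_i\chi(X^*)$. ∎

Formula (4) also shows that $g_0^*$ is finite near the origin.

**Lemma A.6.** *Let $\beta_s/2$ lie in the core of cell $i$, and suppose $B=B_i$ is regular. Let $P$ be the projection onto $\ker B$, and let $\beta_X,\beta_Y$ be independent standard Gaussian matrices. With probability $1-o(1)$, the proximal mapping $(s,X,Y)$ of $g_0$ at $(\beta_s,\beta_X,\beta_Y)$ satisfies*
$$
s=\beta_s/2,\qquad\|AX-P\beta_X\|\le1,\qquad P\beta_X\in\mathcal N(B).
$$

*Proof.* With probability $1-o(1)$,
$$
\|B^+\beta_Y\|\le rn,\quad\|(B^+)^\top\beta_X\|\le rn,\quad\|P\beta_X\|\le3r,\quad\sigma_r(P\beta_X)\ge\sqrt r/2. \tag{5}
$$
The first two bounds follow from Markov's inequality, since the squared norms have mean $4r\|B^+\|^2\le4rn^2$. For the last two, $P\beta_X$ is a standard $r\times4r$ Gaussian matrix in a basis of $\ker B$. Its squared norm is $\chi^2_{4r^2}$, and (F1) bounds its least singular value.

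On the event (5), set $s=\beta_s/2$ and
$$
X=\Big(AI+\frac{\Lambda^2}2B^\top B\Big)^{-1}\Big(\beta_X+\frac\Lambda2B^\top\beta_Y\Big),\qquad W=\frac{\beta_Y-\Lambda BX}2,\qquad Y=\Lambda BX+W.
$$
These satisfy
$$
\beta_s=2s,\qquad\beta_X=AX-\Lambda B^\top W,\qquad\beta_Y=Y+W. \tag{6}
$$
If $\|X\|\le R$ and $\|W\|\le1/A$, then (6) is the optimality condition $\beta=z+\nabla g_0(z)$ at $z=(s,X,Y)$. It remains to check these two bounds.

We have $APX=P\beta_X$. The singular value decomposition of $B$ gives
$$
\|(I-P)X\|\le\frac{2\|B^+\|_{\rm op}\|(B^+)^\top\beta_X\|}{\Lambda^2}+\frac{\|B^+\beta_Y\|}{\Lambda}\le\frac{2rn^2}{\Lambda^2}+\frac{rn}\Lambda\le\frac1A .
$$
Hence $\|AX-P\beta_X\|\le1$ and $\|X\|\le(3r+1)/A\le R$.

Multiply the middle equation in (6) by $(B^+)^\top$. Using $(B^+)^\top B^\top=I$ and $(B^+)^\top P=0$, we obtain
$$
\Lambda W=(B^+)^\top(AX-P\beta_X)-(B^+)^\top\beta_X .
$$
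Therefore $\|W\|\le(n+rn)/\Lambda\le1/A$. ∎

### A.5 Proofs of Theorems 3.1 and 3.2

*Proof.* **1. Construct the family.** The penalty (2) has $p_0=1+4r(n+m)\le512r^2Q$ coordinates. Split $\mathbb R^p$ into $M$ blocks of this size and a remainder. Let $g$ be the sum of $M$ penalties of the form (2), with matrices $(B_{j,i})_i$ in block $j$, plus half the squared norm of the remainder. Let $\mathcal G$ consist of all such sums. By Lemma A.5, $\mathcal G\subset\mathcal G_{C_2Q^2a^2}$, after enlarging $C_2$ to be at least one, and the Hessians are uniformly Lipschitz.

Suppose that under $\pi_0$ the $s$-coordinate of each block has standard deviation $\tau$, and all other coordinates have standard deviation one. Assume
$$
\sqrt a\ge C_3Q^2/\tau,\qquad C_3=64r^2C_1. \tag{7}
$$
This is equivalent to $\ell/\tau\le1/(rQ)$. The density $f$ of $\beta_s/2$ is at most $1/\tau$. Thus the probability $q_i$ that $\beta_s/2$ lies in cell $i$ is at most $1/(rQ)$.

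By unimodality, $\sum_if(t+i\ell)\le1/\ell+1/\tau$ for every $t$. The part of a cell outside its core has length $2\ell/r$. Hence $\beta_s/2$ lies outside all cores with probability at most $4/r$.

**2. Select the penalty.** Take a $Q$-call relaxation proper on $\mathcal G$, and write $(s_j',X_j',Y_j')$ for block $j$ of its output. Let $i_j$ be the cell of $s_j'$, and put $X_j=AX_j'$. Both $g$ and $g^*$ are sums over blocks. By Lemma A.5, the relaxation therefore defines a procedure of the kind in Section A.3. Choose $\mathbf B$ by Proposition A.4, and let $g$ be the corresponding penalty.

**3. Separate the priors.** Couple $\theta=T(\beta)\sim\Pi_g^{\rm ex}$ with $\theta'\sim\Pi_g^{\rm rel}$ in any way. The proximal mapping acts blockwise. In block $j$, the hypotheses and conclusions of Lemma A.6 hold except with probability
$$
o(1)+\sum_iq_i\,1(B_{j,i}\text{ is irregular}).
$$

Suppose they hold and $\|\theta_j-\theta_j'\|\le2/A$. A core is at distance $\ell/r>2/A$ from the other cells, so $s_j'$ lies in the same cell as the $s$-coordinate of $\theta_j$. Also $\mathrm{dist}(AX_j',\mathcal N(B_{j,i_j}))\le1+2=3$. Consequently,
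$$
\frac1M\sum_{j=1}^M\mathrm{pr}(\|\theta_j-\theta_j'\|\le2/A)\le\Delta(\mathbf B)+o(1)=o(1). \tag{8}
$$
Fix $r$, depending only on $\delta$, so that the right side is at most $\delta/2$.

**4. Choose the parameters.** For Theorem 3.1, take $\tau=1$, $a=C_3^2Q^4$ and $M=\lfloor p/p_0\rfloor$. For small $c$, the condition $Q\le cp$ ensures that $M\ge p/(1024r^2Q)$ and $M\ge1$. The smoothness constant is $C_2C_3^4Q^{10}$.

If $\|\theta-\theta'\|\le\sqrt{2M}/A$, then at least half of the blocks differ by at most $2/A$. By (8) and Markov's inequality, this has probability at most $\delta$. Finally, $\sqrt{2M}/A\ge c\,p^{1/2}Q^{-9/2}$ for small $c$.

For Theorem 3.2, take $M=1$ and $a=1$, with $s$ as the first coordinate. For small $c$, the hypothesis gives $p\ge p_0$, $L\ge C_2Q^2$ and (7). Since $2/A=1$, inequality (8) is the required separation. ∎

### A.6 Proof of Theorem 3.4

*Proof.* Split $\mathbb R^p$ into $M=\lfloor p/(4rn)\rfloor$ blocks $\mathbb R^{n\times4r}$ and a remainder. For small $c$, we have $M\ge1$ and $M\ge p/(512r^2Q)$. Let $D_i$ act on block $j$ by $X\mapsto B_{j,i}X$, and let it ignore the remainder. Then $d=4rmM\le p$ and $\|D_i\|_{\rm op}\le1$. A call uses one block product for each $j$.

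Take $C=64r^2$, so that $q_i=1/K\le1/(rQ)$ and $\lambda\ge rn$. Apply Proposition A.4 with $i_j=\kappa'$ and $X_j=\theta_j'$, and fix the resulting array.

Suppose $B=B_{j,\kappa}$ is regular. As in (5), with probability $1-o(1)$ we have $P\beta_j\in\mathcal N(B)$, and $V=(B^+)^\top\beta_j$ satisfies $\|V\|\le rn\le\lambda$. Then $\beta_j-P\beta_j=B^\top V$ is a subgradient of $X\mapsto\lambda\|BX\|_1$ at $P\beta_j$, where the norm is entrywise. Hence $\theta_j=P\beta_j$. For every coupling, it follows that
$$
\frac1M\sum_{j=1}^M\mathrm{pr}(\kappa=\kappa',\ \|\theta_j-\theta_j'\|\le2)\le\Delta(\mathbf B)+o(1)\le\delta/2,
$$
once $r$ is large. Markov's inequality gives $\mathrm{pr}(\kappa=\kappa',\ \|\theta-\theta'\|\le\sqrt{2M})\le\delta$, which proves the theorem. ∎

### A.7 Proof of Theorem 4.1

*Proof.* (i) The mapping $T$ is nonexpansive and $T(0)=0$, so $\|T(\beta)\|\le\|\beta\|$. With probability at least $1-\delta$, we have $\|\beta\|^2\le\mathrm{tr}(\Sigma)/\delta$. The proximal loss is $1$-strongly convex and $(1+L)$-smooth. It therefore exceeds its minimum by at most $2(1+L)\|\beta\|^2$ on the ball of radius $\|\beta\|$.

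After $t$ calls, the centre-of-gravity method has error at most a constant times this bound times $(1-1/e)^{t/p}$. For accelerated gradient descent, the last factor is $\exp\{-(t-1)/\sqrt{1+L}\}$ (Bubeck, 2015, Theorems 2.1 and 3.18). By strong convexity, a loss error of $\epsilon^2/2$ implies distance at most $\epsilon$. Using the faster method gives the claim.

(ii) The inverse of $T$ is the diffeomorphism $\theta\mapsto\theta+\nabla g(\theta)$. Thus $\Pi_g^{\rm ex}$ has density
$$
\pi_0\{\theta+\nabla g(\theta)\}\det\{I+\nabla^2g(\theta)\}.
$$
Let $L'\ge1$ be a common Lipschitz constant of the Hessians in operator norm. Let $\widehat H$ have columns $\{\nabla g(\theta+te_k)-\nabla g(\theta)\}/t$, where $t=\delta/(p^{3/2}L')$. Take $\xi=\theta$, let $\nu$ be Lebesgue measure, and use the weight
$$
\pi_0\{\theta+\nabla g(\theta)\}\,|\det(I+\widehat H)|.
$$
It is computed with $p+1$ calls.

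We have $\|\widehat H-\nabla^2g(\theta)\|_{\rm op}\le\zeta=\delta/(2p)$ and $I+\nabla^2g\succeq I$. The ratio of the weight to the exact density therefore lies in $[(1-\zeta)^p,(1+\zeta)^p]$. So the relaxation is proper, and its total variation error is at most
$$
1-\Big(\frac{1-\zeta}{1+\zeta}\Big)^p\le2p\zeta=\delta .\qquad∎
$$
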